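# A Short Proof and a Repair of the Near-Oracle Rate for Over-Parameterized Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Sui, He and Bai that early-stopped gradient descent on an over-parameterized, smoothed hinge loss has squared error $O(s\log p/n)$. We prove the theorem as stated with two applications of Chebyshev's inequality. The proof is short because the statement is degenerate: its incoherence condition is essentially incompatible with its i.i.d. design. We show that three natural ways of removing the incompatibility make the statement false. We then establish the same rate for the same algorithm under satisfiable assumptions and on a corrected interval of stopping times, using a relative-entropy argument.

## 1 Introduction

When a linear predictor is written as a difference of squares, gradient descent from a small initialization favors sparse solutions. Coordinates with large gradients grow quickly, and the others stay near zero for a long time. In linear regression, early stopping turns this effect into optimal estimation rates [13, 18].

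Sui, He and Bai [12] studied the same mechanism for support vector machines (SVMs). Their main result, Theorem 2 of [12], asserts the near-oracle rate $\sqrt{s\log p/n}$ throughout an explicit interval of iterations. Their argument controls the error coordinates by induction and follows each strong coordinate through a growth stage and a sequence of dyadic stages. We show that the stated theorem needs none of this analysis, and we give conditions under which the algorithm does attain the rate.

### 1.1 Our Contributions

First, we prove Theorem 2 of [12] with its hypotheses, probability, time interval and rate unchanged (Theorem 1). The proof examines only two columns of the design and uses no lemma from [12]. **It shows that the theorem holds vacuously**, so it provides no evidence that the algorithm works.

Second, we show that this cannot be cured by a more generous reading of the incoherence condition. For large $n$ and any normalized design, the iterates remain near the origin throughout the stated interval (Proposition 1). The theorem becomes false if one uses ordinary coherence, conditions on incoherence, or drops the normalization (Section 4).

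Third, we prove a non-vacuous version (Theorem 2), which covers Gaussian features with logistic labels. It uses no incoherence. Instead it has assumptions on the population, different tuning conditions and a different time interval. It is therefore a repair of the original statement, and not a logical strengthening.

### 1.2 Related Work

We know of no other proof or correction of the theorem in [12]. Coordinatewise analyses of this parameterization are available for linear regression [8, 13, 18] and single index models [3]. A nonsmooth regression loss is treated in [9]. For logistic loss with Gaussian features and $n\ge p$, [4] obtains excess risk $O(s\log p/n)$ by analyzing the gradient flow. Curvature of the population hinge loss is central to the theory of the ordinary SVM [7] and the $\ell_1$-penalized SVM [11].

The proof of Theorem 2 combines known ideas. The relative-entropy potential comes from Kivinen and Warmuth [6], and Amid and Warmuth [1] applied it to gradient descent on squared weights. Such potentials are used for early stopping in [14]. The closest argument is that of Wu and Rebeschini [16] for sparse phase retrieval. They control the off-support coordinates, compare a Bregman divergence with Euclidean distance, and bound the first time the error is small. Our integration of the potential inequality follows the method of Osher et al. [10]. To control later iterates, we adapt the Moreau envelope argument of Davis and Drusvyatskiy [2], in the Bregman form of Zhang and He [17].

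## 2 Model and Algorithms

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. A variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda\xi}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. Up to a universal factor in $\sigma$, this means that $\xi$ is centered with sub-Gaussian norm at most $\sigma$. It implies $\mathbb P(|\xi|>u)\le2e^{-u^2/(2\sigma^2)}$ and hence $\mathbb E\xi^4\le16\sigma^4$.

### 2.2 Sparse SVM

Let $(x_k,y_k)$, $k\in[n]$, be independent copies of $(x,y)\in\mathbb R^p\times\{\pm1\}$, and let $X=(x_{kj})$. The target $\beta^*$ minimizes
$$L(\beta)=\mathbb E(1-yx^T\beta)_+ .$$
As in [12], its support has size $s$ and splits into two sets:

- the strong signals $S_1\neq\emptyset$, with $|\beta_j^*|\ge C_s\log p\sqrt{\log p/n}$;
- the weak signals $S_2$, with $|\beta_j^*|\le C_w\sqrt{\log p/n}$.

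We put
$$m=\min_{j\in S_1}|\beta^*_j|,\qquad \kappa=\max_{j\in S_1}|\beta^*_j|/m,\qquad \varepsilon=\sqrt{s\log p/n}.$$

### 2.3 Smoothing and gradient descent

Nesterov's smoothing with parameter $\gamma$ amounts to randomizing the margin. With $q$ uniform on $[1-n\gamma,1]$, the smoothed loss of [12] and its negative gradient are
$$F(\beta)=\frac1n\sum_{k=1}^n\mathbb E_q(q-y_kx_k^T\beta)_+,\qquad G(\beta)=\frac1n\sum_{k=1}^n\mu_k(\beta)y_kx_k, \tag{1}$$
where
$$\mu_k(\beta)=\mathbb P_q(y_kx_k^T\beta<q)=\operatorname{median}\Big(0,\frac{1-y_kx_k^T\beta}{n\gamma},1\Big).$$
Algorithm 1 of [12] starts from $w_0=v_0=\alpha\mathbf 1$. With $\beta_t=w_t\odot w_t-v_t\odot v_t$ and $G_t=G(\beta_t)$, it iterates
$$w_{t+1}=w_t\odot(\mathbf 1+2\eta G_t),\qquad v_{t+1}=v_t\odot(\mathbf 1-2\eta G_t). \tag{2}$$
It halts if all $\mu_k$ vanish. Such a point is fixed by (2), so we may let the iteration continue.

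## 3 Theoretical Analysis

We begin with the definition and assumptions of [12].

**Definition 1.** If $X/\sqrt n$ has columns of unit norm, its coherence is
$$\delta=\max_{J\subseteq[n],\ i\ne j}\ \frac1n\Big|\sum_{k\in J}x_{ki}x_{kj}\Big|.$$

Ordinary coherence uses only $J=[n]$. For a fixed constant $C_\delta>0$, let $\mathcal I$ be the event that $X/\sqrt n$ has unit columns and $\delta\le C_\delta/(\kappa s\log p)$.

**Assumption 1.** The entries of $X$ are i.i.d. and $\sigma$-sub-Gaussian, and $\mathcal I$ holds.

**Assumption 2.** The parameters satisfy $0<\alpha\lesssim1/p$, $0<\gamma\le1/n$ and $0<\eta\lesssim1/(\kappa\log p)$.

**Theorem 1** (Theorem 2 of [12]). *Under Assumptions 1 and 2, there are positive constants $c_1,\dots,c_4$ with the following property. Outside an event of probability at most $c_1/n+c_2/p$, we have $\|\beta_t-\beta^*\|^2\lesssim s\log p/n$ whenever*
$$\frac{c_3\log(m/\alpha^2)}{\eta m}\le t\le\frac{c_4\log(1/\alpha)}{\eta\log n}. \tag{3}$$
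*More generally, if $\mathcal I$ is not assumed to hold surely, then the probability that $\mathcal I$ occurs and this conclusion fails is at most $c_1/n+c_2/p$.*

*Proof.* Let $\xi$ be an entry of $X$, and put $V=\mathbb E\xi^2$ and $M=\max(1,16\sigma^4)\ge\mathbb E\xi^4$. Take $c_1=256M^3$, $c_2=e^{32MC_\delta}$ and any $c_3,c_4>0$. For $p\le c_2$ there is nothing to prove. For $p>c_2$, it suffices to show that $\mathbb P(\mathcal I)\le c_1/n$.

Apply Definition 1 to $J=\{k:x_{k1}x_{k2}>0\}$ and to its complement. Since $\kappa s\ge1$, on $\mathcal I$ we have
$$\frac1n\sum_kx_{k1}^2=1\qquad\text{and}\qquad\frac1n\sum_k|x_{k1}x_{k2}|\le2\delta\le\frac1{16M}. \tag{4}$$
If $V\le1/2$, Chebyshev's inequality bounds the probability of the first relation by $4M/n$.

If $V>1/2$, use Hölder's inequality in the form $V^3\le(\mathbb E|\xi|)^2\,\mathbb E\xi^4$. The independent variables $|x_{k1}x_{k2}|$ then have mean at least $1/(8M)$ and variance at most $V^2\le M$. Chebyshev's inequality bounds the probability of the second relation by $256M^3/n$. ∎

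Thus Assumption 1 almost never holds when $n$ and $p$ are large. The interval (3) has a separate defect. It appears when the growth estimate that [12] uses for the error coordinates is applied to all coordinates.

**Proposition 1** (No Movement in the Stated Interval). *Suppose that the columns of $X/\sqrt n$ have norm at most one, $\alpha<1$ and $\log n\ge4c_4$. Then every $t$ in (3) satisfies $\|\beta_t\|_\infty\le\alpha$, and so $\|\beta_t-\beta^*\|\ge m-\alpha$.*

*Proof.* Cauchy–Schwarz gives $\|G_t\|_\infty\le1$. By (2), both $w_{t,j}^2$ and $v_{t,j}^2$ are at most $\alpha^2e^{4\eta t}\le\alpha$. ∎

An informative theorem must therefore use a different interval. It also needs an assumption on the population, as Section 4 shows. Let $\phi(r)=\min(r^2,r)$.

**Assumption 3.** We have $p\ge n\ge3$, and the entries of $X$ are i.i.d. and $\sigma$-sub-Gaussian. For a constant $K\ge1$, we have $\|\beta^*\|\le K$ and
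$$K^{-1}\phi(\|\beta-\beta^*\|)\le L(\beta)-L(\beta^*)\le K\phi(\|\beta-\beta^*\|)\quad\text{for all }\beta, \tag{5}$$
$$\mathbb E\big|\mathbb E[x_j\mid x_{S_1},y]\big|\le K\varepsilon\quad\text{for every coordinate }j\notin S_1. \tag{6}$$

**Assumption 4.** We have $0<p\alpha\le\gamma\le\varepsilon/n$, $0<\eta\le c_0m$ and $\varepsilon\le c_0m$.

Condition (5) asks for quadratic growth near $\beta^*$. Linear growth farther away then follows from convexity and Lipschitz continuity. Condition (6) limits the information in the remaining features, and its left side is zero for a feature independent of $(x_{S_1},y)$. The upper bound on $\gamma$ keeps the randomized margin within $\varepsilon$ of one. The default simulation values of $\alpha$ and $\gamma$ in [12] satisfy the first condition of Assumption 4.

**Theorem 2.** *There are positive constants $c_0,c_5,c_6,C$, depending only on $\sigma,K,C_w$, such that the following holds under Assumptions 3 and 4. With probability at least $1-3/p$,*
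$$\|\beta_t-\beta^*\|^2\le C\,\frac{s\log p}{n}$$
*for every integer $t$ with*
$$T_0:=\frac{c_5\log(2\kappa s)\log(1/\alpha)}{\eta m}\le t\le\frac{c_6\log(1/\alpha)}{\eta\varepsilon}=:T^*. \tag{7}$$

The interval (7) contains integers once $m$ exceeds a sufficiently large multiple of $\varepsilon\log(2\kappa s)$. This is compatible with the sample size implicit in [12]. Substituting the typical ordinary coherence $\sqrt{\log p/n}$ for $\delta$ in Assumption 1 gives $\varepsilon\log p\lesssim1/(\kappa\sqrt s)$. When $\|\beta^*\|\asymp1$, the right side is $O(m)$.

**Proof Sketch.** While the coordinates outside $S_1$ are small, the gradient is essentially a function of at most $s$ variables. One uniform deviation bound then shows that those coordinates have gradient $O(\varepsilon)$, which determines $T^*$. The strong coordinates are handled together. A relative entropy decreases whenever their error exceeds a multiple of $\varepsilon$, which determines $T_0$. The same one-step inequality, with earlier iterates as comparators, keeps the error small afterwards.

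The next two propositions record these conclusions. Under Assumptions 3 and 4, both hold on a common event of probability at least $1-3/p$. Full proofs are in the appendix.

**Proposition 2** (Weak Signals and Errors). *For $t\le T^*$ and $j\notin S_1$, we have $\max(w_{t,j}^2,v_{t,j}^2)\le\alpha$.*

**Proposition 3** (Strong Signals). *For $T_0\le t\le T^*$, we have $\|(\beta_t-\beta^*)_{S_1}\|\le C\varepsilon$.*

## 4 Examples

**Other Readings of Assumption 1 Fail.** Let $p=n$ be large and put $\rho=e^{-n}$. Take symmetric i.i.d. entries whose absolute value equals each of $0$, $1/n$ and $\sqrt n$ with probability $\rho$, and equals $1$ otherwise. They satisfy $\mathbb Ee^{\xi^2}\le e+1$, so $\sigma$ is bounded. Let $y$ be the sign of the first coordinate $x_1$ of $x$, with $\operatorname{sign}0=1$, flipped independently with probability $\rho^2$.

We claim that $\beta^*=ne_1$. For $a<n$, the slope of $a\mapsto L(ae_1)$ is at most
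$$-(1-\rho^2)\rho/n+\rho^2\,\mathbb E|x_1|<0.$$
For $a>n$, the slope is $\rho^2\mathbb E|x_1|>0$. Jensen's inequality conditional on $(x_1,y)$ gives $L(\beta)\ge L(ae_1)$, where $a$ is the first coordinate of $\beta$. If $a=n$ and another coordinate is nonzero, this inequality is strict on the event $yx_1=1/n$. This proves the claim, including uniqueness.

Hence $s=\kappa=1$ and $m=n$. Choose $\alpha\asymp1/p$, $\eta\asymp1/\log p$ and any $\gamma\le1/n$. For any fixed $c_3,c_4$, the interval (3) contains $t=1$ when $n$ is large. By Proposition 1, the error at that time is at least $n-1$ in each of the following situations.

1. *Ordinary coherence is used.* With probability at least $1-3n^2e^{-n}$, all entries are $\pm1$, and conditionally they are independent random signs. The columns are then exactly normalized. By Hoeffding's inequality [5] and a union bound, their ordinary coherence is at most $\sqrt{6\log p/n}$ with conditional probability at least $1-1/p$.
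2. *Probability is conditioned on $\mathcal I$.* This event has positive probability, since $X$ can equal $\sqrt n$ times the identity. The conclusion fails at every point of $\mathcal I$.
3. *Normalization is dropped.* Divide all entries by $\log p$, which multiplies $\beta^*$ by $\log p$. With probability tending to one, the maximum in Definition 1 is at most $1/\log^2p$ and Proposition 1 applies.

Replacing the atom $1/n$ by $1/(2n)$ doubles $\beta^*$ but changes the law of the sample by at most $n^2e^{-n}$ in total variation. Thus no estimator attains the rate under sub-Gaussianity and ordinary incoherence alone.

**Gaussian Features Satisfy Assumption 3.** Let $x\sim N(0,I_p)$ and $\mathbb P(y=1\mid x)=h(\nu\,\omega^Tx)$. Here $h$ is the logistic function, $\nu>0$ is fixed and $\omega$ is a sparse unit vector. The variable $Z=y\omega^Tx$ has density proportional to $h(\nu z)e^{-z^2/2}$, so $\mathbb EZ>0$.

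For $\beta=a\omega+\beta_\perp$ with $\beta_\perp\perp\omega$, we have $L(\beta)=\ell(a,\|\beta_\perp\|)$, where
$$\ell(a,d)=\mathbb E(1-aZ-dW)_+$$
and $W$ is an independent standard normal variable. The function $\ell$ depends only on $\nu$. It is convex, Lipschitz, coercive and even in $d$, and it decreases from the origin along the positive $a$-axis. At $z\ne0$ it has the continuous Hessian
$$\frac1{\|z\|}\int_{\langle z,\zeta\rangle=1}\zeta\zeta^Tf(\zeta)\,d\zeta,$$
where $f>0$ is the density of $(Z,W)$. This matrix is positive definite because the line of integration spans $\mathbb R^2$.

Hence $\ell$ has a unique minimizer $(a^*,0)$ with $a^*>0$, and $\beta^*=a^*\omega$. Taylor's formula gives (5) near $\beta^*$, and convexity and Lipschitz continuity extend it to all $\beta$.

For $j\notin S_1$, the function $h$ is $1/4$-Lipschitz and $x_j$ is independent of the other coordinates. Therefore
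$$\mathbb E\big|\mathbb E[x_j\mid x_{S_1},y]\big|=2\,\mathbb E\Big|\mathbb E\big[x_j\{h(\nu\omega^Tx)-h(\nu\omega^Tx-\nu\omega_jx_j)\}\,\big|\,x_{S_1}\big]\Big|\le\frac{\nu|\beta_j^*|}{2a^*},$$
which gives (6). For example, with $s$ signals of equal size and $p\ge n\ge Cs^2\log^3p$, Theorem 2 applies with a nonempty interval.

## 5 Conclusion

The main theorem of [12] follows from a moment calculation on two columns, and that calculation shows it to be vacuous. The phenomenon it was meant to describe does occur: under Assumptions 3 and 4, the same algorithm attains the near-oracle rate throughout (7). We leave open whether (6) can be removed, and whether the factor $\log(2\kappa s)$ in $T_0$ is needed.

## References

[1] E. Amid and M. K. Warmuth. Winnowing with gradient descent. *COLT*, 2020.

[2] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

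[3] J. Fan, Z. Yang and M. Yu. Understanding implicit regularization in over-parameterized single index model. arXiv:2007.08322.

[4] A. Ghosh, B. Yu, M. K. Warmuth and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[6] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132, 1997.

[7] J.-Y. Koo, Y. Lee, Y. Kim and C. Park. A Bahadur representation of the linear support vector machine. *JMLR* 9, 2008.

[8] J. Li, T. V. Nguyen, C. Hegde and R. K. W. Wong. Implicit sparse regularization: the impact of depth and early stopping. arXiv:2108.05574.

[9] J. Ma and S. Fattahi. Blessing of nonconvexity in deep linear models: depth flattens the optimization landscape around the true solution. arXiv:2207.07612.

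[10] S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin. Sparse recovery via differential inclusions. arXiv:1406.7728.

[11] B. Peng, L. Wang and Y. Wu. An error bound for $L_1$-norm support vector machine coefficients in ultra-high dimension. *JMLR* 17, 2016.

[12] Y. Sui, X. He and Y. Bai. Implicit regularization in over-parameterized support vector machine. *NeurIPS*, 2023. arXiv:2310.17124.

[13] T. Vaškevičius, V. Kanade and P. Rebeschini. Implicit regularization for optimal sparse recovery. arXiv:1909.05122.

[14] T. Vaškevičius, V. Kanade and P. Rebeschini. The statistical complexity of early-stopped mirror descent. arXiv:2002.00189.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] F. Wu and P. Rebeschini. Nearly minimax-optimal rates for noisy sparse phase retrieval via early-stopped mirror descent. arXiv:2105.03678.

[17] S. Zhang and N. He. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781.

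[18] P. Zhao, Y. Yang and Q.-C. He. High-dimensional linear regression via implicit regularization. arXiv:1903.09367.

# Appendix

The appendix concerns only Theorem 2. Appendix A sets up the dynamics, Appendix B deduces the theorem from Propositions 2 and 3, and Appendix C proves those propositions.

## A Gradient Descent Dynamics

Constants $c,C>0$ may change between occurrences and depend only on $\sigma,K,C_w$. We choose $c_0$ small relative to them. Since $m\le K$, both $\eta$ and $\varepsilon$ are then as small as needed. Assumption 4 also gives $p\alpha\le\varepsilon^2$, $\alpha^2\le m/2$ and $\Lambda:=\log(1/\alpha)\ge1$.

We use the elementary bounds
$$\phi(r+r')\le4\phi(r)+4\phi(r'),\qquad \varepsilon r\le\lambda\phi(r)+\varepsilon^2/\lambda\quad(\lambda\ge\varepsilon). \tag{8}$$

As long as $2\eta\|G_k\|_\infty\le1/2$ for $k<t$, the vectors $w_t,v_t$ are positive and
$$w_{t,j}v_{t,j}=\alpha^2\prod_{k<t}(1-4\eta^2G_{k,j}^2)\le\alpha^2. \tag{9}$$
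The smaller of $w_{t,j}^2,v_{t,j}^2$ is then at most $\alpha^2$, and the larger is at most $|\beta_{t,j}|+\alpha^2$.

Put $b=\beta^*_{S_1}$ and $r_t=\|(\beta_t)_{S_1}-b\|$. For $u=(u^+,u^-)\in[0,\infty)^{2p}$, write $\beta(u)=u^+-u^-$. Let $u_t=(w_t\odot w_t,\,v_t\odot v_t)$, and let $u^*=(b_+,b_-)$ consist of the positive and negative parts of $b$. Our potential is
$$D(u,u')=\sum_{i=1}^{2p}\Big(u_i\log\frac{u_i}{u_i'}-u_i+u_i'\Big),\qquad D_t=D(u^*,u_t),$$
with $0\log0=0$.

## B Proof of Theorem 2

For $t$ in (7), Propositions 2 and 3 give
$$\|\beta_t-\beta^*\|\le r_t+\|(\beta_t)_{S_1^c}\|+\|\beta^*_{S_2}\|\le C\varepsilon+p\alpha+C_w\varepsilon\le C\varepsilon.\qquad∎$$

## C Proofs of Propositions 2 and 3

### C.1 Technical Lemmas

Let $\|z\|_*=\max(\|z_{S_1}\|,\|z\|_\infty)$. For $\theta$ supported on $S_1$, define
$$\hat g(\theta)=\frac1n\sum_ky_kx_k\mathbf 1\{y_kx_k^T\theta<1\},\qquad g(\theta)=\mathbb E\hat g(\theta).$$
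The vector $-g(\theta)$ is a subgradient of $L$ at $\theta$.

We use two standard facts [15]. By the Sauer–Shelah lemma, half-spaces in $\mathbb R^d$ cut out at most $(n+1)^{d+1}$ subsets of $n$ points. Also, there is a set $\mathcal N$ of at most $5^d$ unit vectors such that $\|z\|\le2\max_{a\in\mathcal N}\langle a,z\rangle$ for all $z\in\mathbb R^d$.

**Lemma 1.** *With probability at least $1-3/p$,*
$$\max_{k,j}x_{kj}^2\le6\sigma^2\log p\qquad\text{and}\qquad\sup_\theta\|\hat g(\theta)-g(\theta)\|_*\le16\sigma\varepsilon. \tag{10}$$

*Proof.* The first bound fails with probability at most $2np\cdot p^{-3}\le2/p$.

For the second, fix a unit vector $a$. Put $\xi_k=y_k\langle a,x_k\rangle$ and $Y=n\sup_\theta\langle a,\hat g(\theta)-g(\theta)\rangle$. Let $J$ range over the sets $\{k:y_kx_k^T\theta<1\}$, and let $\chi_k$ be independent random signs. Symmetrization (Jensen's inequality with an independent sample, followed by convexity) gives, for $\lambda>0$,
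$$\mathbb Ee^{\lambda Y}\le\mathbb E\max_J\exp\Big(2\lambda\sum_{k\in J}\chi_k\xi_k\Big)\le(n+1)^{s+1}\,\mathbb E\prod_{k=1}^n\cosh(2\lambda\xi_k)\le(n+1)^{s+1}e^{2n\sigma^2\lambda^2}.$$
The middle step bounds the maximum by a sum and uses $\cosh\ge1$. In the last step the labels disappear because $\cosh$ is even.

Markov's inequality with $\lambda=2\varepsilon/\sigma$ yields $\mathbb P(Y>8\sigma n\varepsilon)\le(n+1)^{s+1}p^{-8s}\le p^{-4s}$. Take a union bound over the vectors $\pm e_j$ and a set $\mathcal N$ in $\mathbb R^{S_1}$. There are at most $2p+5^s\le p^{3s}$ of them, so the second bound fails with probability at most $1/p$. ∎

From now on we assume (10), and the argument is deterministic.

**Lemma 2.** *If $\|\beta_{S_1^c}\|_\infty\le\alpha$ and $r=\|\beta_{S_1}-b\|$, then*
$$\|G(\beta)_{S_1^c}\|_\infty\le C\varepsilon,\qquad\|G(\beta)_{S_1}\|\le C\big(\min(r,1)+\varepsilon\big), \tag{11}$$
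$$c\phi(r)-C\varepsilon^2\le F(\beta)-F(b)\le C\phi(r)+C\varepsilon^2. \tag{12}$$

*Proof.* Put $\theta=\beta_{S_1}$. Each $\mu_k$ is $1/(n\gamma)$-Lipschitz in the margin, so
$$\|G(\beta)-G(\theta)\|_\infty\le\frac{p\alpha}{n\gamma}\max_{k,j}x_{kj}^2\le\frac{C\log p}{n}.$$
We have $q\ge1-\varepsilon\ge1/2$, and (1) gives $G(\theta)=\mathbb E_q\hat g(\theta/q)$. Hence
$$\|G(\beta)-\mathbb E_qg(\theta/q)\|_*\le C\varepsilon. \tag{13}$$
For $j\notin S_1$, conditioning on $(x_{S_1},y)$ and using (6) gives $|g_j(\theta/q)|\le K\varepsilon$. This proves the first part of (11).

Let $R=\|\theta/q-\beta^*\|$. Since $\|b-q\beta^*\|\le(C_w+K)\varepsilon$, we have $r-C\varepsilon\le R\le2r+C\varepsilon$. For any unit vector $a$ and any $d>R$, the subgradient inequality and (5) give
$$-d\langle g(\theta/q),a\rangle\le L(\theta/q+da)-L(\beta^*)\le K\phi(2d)\le4K\phi(d).$$
Thus $\|g(\theta/q)\|\le4K\min(R,1)$, and (13) gives the second part of (11).

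The convex function $\bar F(\theta)=\mathbb E_q\big[q\{L(\theta/q)-L(\beta^*)\}\big]$ has subgradient $-\mathbb E_qg(\theta/q)$. By (5), (8) and the bounds on $R$,
$$c\phi(r)-C\varepsilon^2\le\bar F(\theta)\le C\phi(r)+C\varepsilon^2.$$
In particular, $|\bar F(b)|\le C\varepsilon^2$. Integrating (13) along the segment from $b$ to $\theta$, and (11) along the segment from $\theta$ to $\beta$, we obtain
$$|F(\beta)-F(b)-\bar F(\theta)+\bar F(b)|\le C\varepsilon r+C\varepsilon p\alpha.$$
Absorbing $C\varepsilon r$ by (8), with a small constant $\lambda$, proves (12). ∎

### C.2 Proof of Proposition 2

The claim holds at $t=0$. If it holds before time $t\le T^*$, then (11) applies at all earlier times. For $j\notin S_1$, the update (2) gives
$$\max(w_{t,j}^2,v_{t,j}^2)\le\alpha^2e^{C\eta\varepsilon t}\le\alpha,$$
provided $c_6\le1/C$. ∎

### C.3 Proof of Proposition 3

Throughout, $t\le T^*$. Lemma 2 therefore applies to $\beta_t$, and $2\eta\|G_t\|_\infty\le1/2$.

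Call $u\in[0,\infty)^{2p}$ *admissible* if the entries of $u^+$ and $u^-$ are at most $K+2$ on $S_1$ and at most $\alpha$ elsewhere. The vector $u^*$ is admissible. By (9) and Proposition 2, so is $u_t$ whenever $r_t\le1$.

**Lemma 3.** *For admissible $u$,*
$$D(u,u_{t+1})-D(u,u_t)\le-4\eta\big(F(\beta_t)-F(\beta(u))\big)+C\eta^2\big(\phi(r_t)+\varepsilon^2\big), \tag{14}$$
$$\phi(\|\beta_t-\beta(u)\|)\le CD(u,u_t). \tag{15}$$

*Proof.* Put $z=2\eta(G_t,-G_t)$, so that $u_{t+1,i}=u_{t,i}(1+z_i)^2$. Since $\log(1+z_i)\ge z_i-z_i^2$, the left side of (14) is at most
$$4\eta\langle G_t,\beta_t-\beta(u)\rangle+\sum_i(u_{t,i}+2u_i)z_i^2.$$
Convexity of $F$ bounds the first term as required. By (9) and (11), the sum is at most
$$C\eta^2\big[(1+r_t)(\min(r_t,1)+\varepsilon)^2+p\alpha\varepsilon^2\big]\le C\eta^2(\phi(r_t)+\varepsilon^2).$$

For (15), put $a_i=\sqrt{u_{t,i}}-\sqrt{u_i}$. Applying $\log\lambda\le\lambda-1$ at $\lambda=\sqrt{u_{t,i}/u_i}$ gives $D(u,u_t)\ge\|a\|^2$; terms with $u_i=0$ are immediate. Since $u_{t,i}-u_i=2\sqrt{u_i}\,a_i+a_i^2$, we have $\|\beta_t-\beta(u)\|\le C(\|a\|+\|a\|^2)$. This implies (15). ∎

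Taking $u=u^*$ in (14) and using (12) gives $D_{t+1}\le D_t-c\eta\phi(r_t)+C\eta\varepsilon^2$. We can therefore fix a constant $A\ge1$, and take $c_0$ small enough that $A\varepsilon\le\min(1,m/2)$, to obtain
$$D_{t+1}\le\begin{cases}D_t-c\eta\phi(r_t),&r_t>A\varepsilon,\\ D_t+C\eta\varepsilon^2,&r_t\le A\varepsilon.\end{cases} \tag{16}$$
In the first case we also have $\varepsilon^2\le\phi(r_t)$.

We next bound $D_t$ from above. Coordinates outside $S_1$ contribute at most $2p\alpha\le2\varepsilon^2$. For $j\in S_1$, assume $b_j>0$; the other sign exchanges $w$ and $v$. The contribution of this coordinate is
$$d_j=b_j\log(b_j/w_{t,j}^2)-b_j+w_{t,j}^2+v_{t,j}^2.$$
Put $\Delta_j=\beta_{t,j}-b_j$. If $|\Delta_j|\le b_j/2$, then $w_{t,j}^2\ge b_j/2$ and $v_{t,j}^2\le\alpha^2$. Using $\log\lambda\le\lambda-1$ again,
$$d_j\le\frac{(w_{t,j}^2-b_j)^2}{w_{t,j}^2}+\alpha^2\le\frac{4\Delta_j^2}{b_j}+5\alpha^2. \tag{17}$$
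Summing over the coordinates gives
$$D_t\le C(r_t^2+\varepsilon^2)/m\qquad\text{whenever }r_t\le m/2. \tag{18}$$

***Stage One: the error becomes small.*** Let $N\le T^*$ be an integer such that $r_t>A\varepsilon$ for all $t\le N$. We show that $N<T_0$.

Initially $D_0\le C\Lambda\|b\|_1$, where $\|b\|_1\le\min(\kappa sm,K^2/m)$. By (11), (16) and $\eta\le m$,
$$\sum_{t<N}\eta^2\|(G_t)_{S_1}\|^2\le C\eta^2\sum_{t<N}\phi(r_t)\le C\eta D_0\le C\Lambda.$$
The product formula (9) now gives $w_{t,j}v_{t,j}\ge e^{-C\Lambda}$ for $j\in S_1$ and $t\le N$.

Suppose that $|\Delta_j|>b_j/2$. Then $w_{t,j}^2,v_{t,j}^2\le4|\Delta_j|$, and
$$\log(b_j/w_{t,j}^2)\le C\Lambda+\log v_{t,j}^2\le C\Lambda+4|\Delta_j|.$$
Since $b_j\le\min(K,2|\Delta_j|)$, it follows that $d_j\le C\Lambda|\Delta_j|$. Together with (17), this shows that in both cases
$$d_j\le C\Lambda\min(|\Delta_j|,\Delta_j^2/m)+5\alpha^2.$$
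Summing and using $\sqrt{|S_1|}\le K/m$, we get $D_t\le C\Lambda\phi(r_t)/m$.

We also have $\phi(r_t)\ge cm\min(D_t,m)$. This follows from (18) when $r_t\le m/2$, and from $\phi(m/2)\ge cm^2$ otherwise. Hence (16) gives
$$D_t-D_{t+1}\ge c\eta m\,\psi(D_t),\qquad \psi(z)=\max\{z/\Lambda,\min(z,m)\}.$$
The function $\psi$ is nondecreasing, and $D_N\ge c\varepsilon^2\ge c\alpha$ by (15). Divide by $\psi(D_t)$, sum over $t<N$, and split the resulting integral at $m$ and $\Lambda m$:
$$c\eta mN\le\int_{D_N}^{D_0}\frac{dz}{\psi(z)}\le\Big(\log\frac{m}{c\alpha}\Big)_++\Lambda+\Lambda\Big(\log\frac{D_0}{\Lambda m}\Big)_+\le C\Lambda\log(2\kappa s).$$
Thus $N<T_0$ when $c_5$ is large enough.

***Stage Two: the error stays small.*** Fix an integer $t\in[T_0,T^*]$. By Stage One there is a last time $t_0\le t$ with $r_{t_0}\le A\varepsilon$. From (18) and (16),
$$\max_{t_0\le k\le t}D_k\le\frac{C\varepsilon^2}{m},\qquad\eta\sum_{k=t_0}^{t-1}\big(\phi(r_k)+\varepsilon^2\big)\le\frac{C\varepsilon^2}{m}. \tag{19}$$
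By (15), $\phi(r_k)\le C\varepsilon^2/m\le1$ for these $k$. Hence $u_{t_0},\dots,u_t$ are all admissible. For $t_0\le k\le t$, define
$$\Phi_k=\min_{t_0\le\tau\le k}\big\{F(\beta_\tau)-F(b)+D(u_\tau,u_k)\big\}.$$
By (12), $\Phi_{t_0}\le C\varepsilon^2$.

If $\tau$ attains the minimum in $\Phi_k$, comparison with the index $k$ shows that $F(\beta_\tau)\le F(\beta_k)$. Applying (14) with $u=u_\tau$ therefore gives
$$\Phi_{k+1}\le\Phi_k+C\eta^2\big(\phi(r_k)+\varepsilon^2\big).$$
By (19) and $\eta\le m$, we conclude that $\Phi_t\le C\varepsilon^2$.

Finally, let $\tau$ attain the minimum in $\Phi_t$. The lower bounds (12) and (15) yield
$$\phi(r_\tau)+\phi(\|\beta_t-\beta_\tau\|)\le C\varepsilon^2\le1.$$
Therefore $r_t\le r_\tau+\|\beta_t-\beta_\tau\|\le C\varepsilon$. ∎
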